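\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prp}{Proposition}[section]
\theorembodyfont{\rmfamily}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\ph{{\widehat p}}
\def\Re{{\mathbb R}}
\def\Hb{{\mathbb H}}
\def\gf{{\mathfrak g}}
\def\Cc{{\cal C}}
\def\Ec{{\cal E}}
\def\Hc{{\cal H}}
\def\Lc{{\cal L}}
\def\Mc{{\cal M}}
\def\th{{\theta}}
\def\om{{\omega}}
\def\de{{\delta}}
\def\ep{{\varepsilon}}
\def\La{{\Lambda}}
\def\Er{{\rm E}}
\def\dd{{\rm d}}
\def\dv{{\rm div}\,}
\def\pf{\noindent{\bf Proof.}\ \ }
\def\qed{\hfill$\Box$\par\medskip}

\begin{document}
\title{Existence of Proper Bayes and Minimax Predictive Densities for Triangular Group Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
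This paper studies Kullback-Leibler prediction in invariant models whose parameter ranges over an arbitrary connected group $G$ of real triangular matrices.
An index $\de(G)$ is computed from the Lie algebra of $G$.
Under regularity, moment and identifiability conditions, a proper Bayes and minimax predictive density is shown to exist whenever $\de(G)\geq5$.
It can be chosen to be at least as good as any given minimax predictive density on any given compact set.
If $\de(G)\leq4$ and the model has regular $G$-valued sufficient statistics, then no proper prior is minimax.
As an application, the existence problem is settled for more than $rq$ observations from an $r\times q$ matrix-variate normal distribution whose mean and two covariance factors are each either known or unknown.

\par\vspace{3mm}\noindent
{\it AMS 2020 subject classifications:} Primary 62C20, 62C10; secondary 62C15, 22E25.

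\par\vspace{2mm}\noindent
{\it Key words and phrases:} Admissibility, Hardy inequality, Hunt-Stein theorem, Kronecker covariance, Kullback-Leibler loss, minimaxity, proper prior, restricted Bayes rule.
\end{abstract}

\section{Introduction}\label{sec:intro}

A procedure that comes from a proper prior and is also minimax can be defended on both Bayesian and frequentist grounds.
For estimating a normal mean with known covariance, such a procedure exists exactly in dimension five or more (Strawderman, 1971, 1972; Brown, 1971).
Liang (2002) and George et al.\ (2006) carried the positive half of this result over to predictive densities.
Tsukuma and Kubokawa (2017) obtained proper Bayes and minimax predictive densities of matricial shrinkage type for an $r\times q$ normal matrix with known covariance, for instance when $q>5r+1$.
These constructions use explicit normal mixtures and Stein's identity.
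They do not indicate which quantity has to be at least five in other models.

\medskip
This paper takes up that question for invariant models.
By a triangular group we mean a nontrivial closed connected group $G$ of real lower triangular matrices.
Location groups, scale groups and groups of Cholesky factors are examples.
Let $X$ be the observation and $Y$ the future observation.
Suppose that $G$ acts on both, and that $Z=(X,Y)$ is distributed as $\th Z_0$, where $\th\in G$ is unknown and $Z_0$ has a known distribution.
Let $T=T(X)\in G$ be an equivariant statistic and put
$$
U=\th^{-1}T,\qquad \om=(\om_1,\om_2)=(T^{-1}X,\,T^{-1}Y).
$$
The distribution of $(U,\om)$ is free of $\th$.
Hence the problem has the following canonical form: we observe $X=(\th U,\om_1)$ and predict $\om_2$.
A predictive density $\ph$ is evaluated by the Kullback-Leibler (KL) risk
$$
R(\th,\ph)=\Er_\th\log\{\ph_\th(\om_2\mid X)/\ph(\om_2\mid X)\},
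$$
where $\ph_\th$ is the true conditional density.
For independent $X$ and $Y$ this is the usual risk for estimating the density of $Y$.

\medskip
The Hunt-Stein theory provides a minimax predictive density, which is based on the improper right Haar prior (Kiefer, 1957; Liang and Barron, 2004).
It has been improved by other improper priors in normal models with unknown variance (Kato, 2009; Boisbunon and Maruyama, 2014) and in gamma models (Li and Komaki, 2026).
Komaki (2006) related asymptotic improvement to Green functions.
Bhagwat et al.\ (2026) recently constructed proper Bayes minimax estimators of a normal mean that shrink towards finitely many points.

\medskip
Our purpose is to show that the existence of a proper minimax prior is governed by the group.
Let $\gf$ be the Lie algebra of $G$, let $\gf_1=\gf$ and $\gf_{i+1}=[\gf,\gf_i]$, and put $D=\sum_i i\dim(\gf_i/\gf_{i+1})$.
The adjoint representation of $\gf$ is triangular in a suitable basis.
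Its nonzero diagonal entries are linear forms on $\gf$, called the roots.
Define
\begin{equation}\label{eqn:index}
\de(G)=\begin{cases}
D&\text{if there are no roots},\\
D+2&\text{if all roots are positive multiples of one root},\\
\infty&\text{otherwise}.
\end{cases}
\end{equation}
Thus $\de(\Re^k)=k$, whereas the location-scale group of $\Re^k$ has index three for every $k$.

\medskip
Theorem \ref{thm:exist} states that a proper Bayes and minimax predictive density exists if $\de(G)\geq5$.
It assumes the regularity, moment and identifiability conditions (A1)--(A3) below, and no particular form for the distribution.
It also shows that every minimax predictive density is matched or improved, on any given compact set, by a proper Bayes and minimax one.
Theorem \ref{thm:none} states that none exists if $\de(G)\leq4$.
This converse is proved for models with regular $G$-valued sufficient statistics, and is left open for other models.
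The priors in Theorem \ref{thm:exist} are limits of solutions to convex minimization problems.
They are not in closed form and may depend on the sample sizes.

\medskip
Several ideas are borrowed.
The minimization problems are dual to restricted Bayes problems in the sense of Hodges and Lehmann (1952).
Their solutions are controlled by combining a growing weight with a Hardy inequality, in the manner of Agmon (1982).
The number $D$ is the growth exponent of Guivarc'h (1973), and the use of cones cut out by the roots was suggested by the theory of random walks on Lie groups (Varopoulos, 1996).

\medskip
Section \ref{sec:pre} collects facts on the risk and on triangular groups.
Sections \ref{sec:exist} and \ref{sec:none} prove existence and nonexistence, respectively.
Section \ref{sec:normal} applies both results to the matrix-variate normal distribution.

\section{Preliminaries}\label{sec:pre}
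\subsection{Assumptions and risk}

Let $|g|$ be the word length of $g\in G$ with respect to a compact symmetric neighborhood of the identity, and let $\nu$ be a right Haar measure.
Denote by $P$, $P_{\om_1}$ and $P_\om$ the distribution of $U$ and its conditional distributions given $\om_1$ and $\om$.
The last two are assumed to have densities $f(\cdot\mid\om_1)$ and $f(\cdot\mid\om)$ with respect to left Haar measure.
The likelihoods of $X$ and $Z$ are then $f(\th^{-1}T\mid\om_1)$ and $f(\th^{-1}T\mid\om)$.
The map $\th\mapsto\th^{-1}t$ carries $\nu$ to a left Haar measure.
Hence, under the prior $\nu$, the posterior distributions of $\th^{-1}T$ given $X$ and $Z$ are $P_{\om_1}$ and $P_\om$.
We use the following conditions.
\begin{enumerate}
\item[(A1)] The functions $f(\cdot\mid\om_1)$ and $f(\cdot\mid\om)$ are positive and continuous, and vanish at infinity. For every compact $K\subset G$,
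$$
\Er\sup_{g\in K}\big|\log\{f(gU\mid\om)/f(gU\mid\om_1)\}\big|<\infty.
$$
\item[(A2)] All moments of $|U|$ are finite.
\item[(A3)] If $b$ is measurable, $|b(\th)|\leq C(1+|\th|)$, and the posterior means of $b(\th)$ under $\nu$ given $X$ and given $Z$ agree almost everywhere, then $b$ is constant almost everywhere.
\end{enumerate}
Conditions (A1) and (A2) are in force throughout.
The letters $C$ and $c$ denote positive constants that may change from line to line, and $\Vert\cdot\Vert_1$ is the total variation or $L^1$ norm.

\medskip
Densities of $\om_2$ are taken with respect to its conditional distribution given $\om_1$.
The Bayesian predictive density for a nonzero finite measure $\pi$ is then
$$
\ph_\pi=\int f(\th^{-1}T\mid\om)\,\pi(\dd\th)\Big/\int f(\th^{-1}T\mid\om_1)\,\pi(\dd\th).
$$
The prior $\nu$ gives the best invariant density $\ph_U=1$, which has a finite constant risk $R_0$.
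Write
$$
\La(\th,\ph)=R_0-R(\th,\ph)=\Er_\th\log\ph,\qquad \La_\pi(\th)=\La(\th,\ph_\pi).
$$
Since $\ph_\pi$ minimizes the Bayes risk (Aitchison, 1975),
\begin{equation}\label{eqn:E}
\Ec(\pi):=\int\La_\pi\,\dd\pi=\sup_{\ph}\int\La(\th,\ph)\,\pi(\dd\th)\geq0.
\end{equation}
If $\pi$ is a probability measure, then $\Ec(\pi)$ is the mean KL divergence of $\pi*P_\om$ from $\pi*P_{\om_1}$.

\begin{lem}\label{lem:risk}
\begin{enumerate}
\item[{\rm(i)}] The risk is lower semicontinuous in $\th$, and also under pointwise convergence of predictive densities.
\item[{\rm(ii)}] For compact $K$, $\La_\pi(\th)$ is jointly continuous in $\th\in G$ and in the nonzero finite measure $\pi$ on $K$, with the weak topology.
\item[{\rm(iii)}] $\ph$ is minimax if and only if $\La(\th,\ph)\geq0$ for all $\th$.
\end{enumerate}
\end{lem}

\pf
For (i), apply Fatou's lemma to the nonnegative integrand
$$
f(\th^{-1}t\mid\om_1)\{\ph_\th\log(\ph_\th/\ph)-\ph_\th+\ph\}.
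$$
Part (ii) follows from (A1) by dominated convergence, because $\ph_\pi$ is a weighted average of the $\ph_{\th'}$, $\th'\in K$.

For (iii) it suffices to find probability measures with $\Ec(\pi_j)\to0$.
Since $G$ is solvable, there are probability measures $\pi_j$ whose total variation distance from any fixed right translate tends to zero (Reiter, 1968, Chapter 8).
Thus $\Er\Vert\pi_j*(P_\om-P_{\om_1})\Vert_1\to0$.
Draw $(\th,X)$ from the model with prior $\pi_j$, and then draw $\om_2$ from $\ph_U$.
Under this distribution $\ph_{\pi_j}\to1$ in mean, and $\Ec(\pi_j)$ is the mean of $\ph_{\pi_j}\log\ph_{\pi_j}$.
Moreover, $\ph_{\pi_j}$ is a conditional mean of $\ph_\th$, and $\ph_\th\log\ph_\th$ is integrable with a distribution free of $j$.
Jensen's inequality gives uniform integrability, so $\Ec(\pi_j)\to0$.
\qed

For a continuous homomorphism $a$ of $G$ onto $\Re^k$, define
\begin{equation}\label{eqn:xi}
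\xi=\Er[a(U)\mid\om_1]-\Er[a(U)\mid\om].
\end{equation}
We call $a$ normalized if $\Er\,\xi\xi^\top=I_k$.
Condition (A3), applied to linear functions of $a$, shows that $\Er\,\xi\xi^\top$ is nonsingular.
Under (A3), therefore, a linear change of coordinates normalizes $a$.

\subsection{Structure of triangular groups}

A simply connected nilpotent group is stratified if its Lie algebra is a direct sum of layers $V_1,V_2,\ldots$ with $[V_1,V_i]=V_{i+1}$.
Its dilation $y\mapsto s\circ y$ multiplies $V_i$ by $s^i$, and its homogeneous dimension is $\sum_i i\dim V_i$.
The Carnot-Carath\'eodory norm $\Vert y\Vert$ is subadditive and homogeneous of degree one.
Given left-invariant vector fields $\nabla=(\nabla_1,\ldots,\nabla_k)$ in $V_1$, write $\dv\zeta=\sum\nabla_i\zeta_i$ and $\Delta=\sum\nabla_i^2$.

\medskip
Two examples are needed explicitly.
On $\Re^k$, let $N$ be the Euclidean norm.
On the Heisenberg group $\Hb$, which has homogeneous dimension four, take
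$$
\nabla_1=\partial_{x_1}-\tfrac12x_2\partial_z,\quad
\nabla_2=\partial_{x_2}+\tfrac12x_1\partial_z,\quad
N=(|x|^4+16z^2)^{1/4}.
$$
Then $\nabla_1N=(|x|^2x_1-4x_2z)/N^3$ and $|\nabla N|=|x|/N$.
In both examples, with $D_0$ the homogeneous dimension,
\begin{equation}\label{eqn:N}
|\nabla N|\leq1,\qquad \Delta N=(D_0-1)|\nabla N|^2/N.
\end{equation}

Let ${\rm Aff}$ be the group of pairs $(\beta,\tau)\in\Re\times(0,\infty)$ with product $(\beta+\tau\beta',\tau\tau')$.
Let $G_\infty$ be the connected subgroup with Lie algebra $\gf_\infty=\bigcap_i\gf_i$, and put $Q=G/G_\infty$.
Triangular groups are simply connected, so homomorphisms of their Lie algebras integrate.

\begin{lem}\label{lem:group}
If $\de(G)\geq5$, then one of the following holds.
\begin{enumerate}
\item[{\rm(a)}] $G$ maps onto a stratified group of homogeneous dimension at least five.
\item[{\rm(b)}] There are homomorphisms $(\beta_i,\tau_i)$, $i=1,2$, of $G$ onto ${\rm Aff}$ such that $\log\tau_2$ is not a positive multiple of $\log\tau_1$.
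\item[{\rm(c)}] There is a homomorphism $(\beta,\tau)$ of $G$ onto ${\rm Aff}$ such that $\tau$ factors through a homomorphism of $G$ onto $\Re^3$ or $\Hb$.
\end{enumerate}
If $\de(G)\leq4$, then one of the following holds.
\begin{enumerate}
\item[{\rm(d)}] $G=Q$ is $\Hb$ or $\Re^k$ with $k\leq4$.
\item[{\rm(e)}] $G=G_\infty\rtimes Q$ with $Q=\Re$ or $\Re^2$, and all weights of $Q$ on $\gf_\infty$ are positive multiples of one root.
\end{enumerate}
\end{lem}

\pf
The ideal $\gf_\infty$ is nilpotent, and the nilpotent algebra $\gf/\gf_\infty$ acts on $\mathfrak v=\gf_\infty/[\gf_\infty,\gf_\infty]$.
Hence $\mathfrak v$ is a direct sum of generalized weight spaces, each having a one-dimensional quotient module.
Its weights are nonzero because $[\gf,\gf_\infty]=\gf_\infty$.
Every root is a weight of $\gf_\infty$, and every weight of $\gf_\infty$ is a sum of weights of $\mathfrak v$.
The three cases of (\ref{eqn:index}) can therefore be read from the weights of $\mathfrak v$.

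Let $\alpha$ be such a weight.
There is a quotient of $\gf$ in which $\gf_\infty$ becomes a one-dimensional ideal of weight $\alpha$ with nilpotent quotient.
If $\alpha(A)\ne0$, the generalized null space of ${\rm ad}\,A$ is a subalgebra complementary to this ideal.
This gives a homomorphism onto ${\rm Aff}$ with $\log\tau=\alpha$, and proves (b) in the third case of (\ref{eqn:index}).
In the second case, the same null space argument in $\gf$ itself gives $G=G_\infty\rtimes Q$.

Put $k_i=\dim(\gf_i/\gf_{i+1})$.
Then $k_2=0$ if $k_1=1$, and $k_2\leq1$ if $k_1=2$.
In the second case of (\ref{eqn:index}), $D\leq2$ gives (e).
If instead $D\geq3$, then $k_1\geq3$ or $(k_1,k_2)=(2,1)$, which gives (c).
In the first case $\gf$ is nilpotent, and $D\leq4$ gives (d).
Let $D\geq5$.
The algebra $\gf/\gf_3$ is stratified and gives (a) unless $(k_1,k_2)=(2,1)$.
In that event $k_3\geq1$, and $\gf/\gf_4$ is the quotient of the free three-step algebra on two generators by a subspace of its third layer.
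It is stratified and again gives (a).
\qed

\section{Existence of admissible and minimax Bayes densities}\label{sec:exist}

The main result of this section is the following.

\begin{thm}\label{thm:exist}
Assume {\rm(A1)--(A3)} and $\de(G)\geq5$.
\begin{enumerate}
\item[{\rm(i)}] For every minimax $\ph_0$ and every nonempty compact $K\subset G$, there is a proper prior $\pi$ such that $\ph_\pi$ is admissible and minimax and
$$
R(\th,\ph_\pi)\leq R(\th,\ph_0)\qquad\text{for all }\th\in K.
$$
\item[{\rm(ii)}] For every compactly supported probability measure $\mu_0$, the minimum of $\int R(\th,\ph)\,\mu_0(\dd\th)$ over all minimax $\ph$ is attained by a proper Bayes predictive density.
\end{enumerate}
\end{thm}

We shall add mass to a prior until its risk is at most $R_0$ on a large compact set.
The main task is to show that the total mass stays bounded as this set grows.
Condition (A3) is assumed throughout the section.

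\subsection{Least favorable sequences}

Call a sequence of compactly supported probability measures $\pi_j$ least favorable if $\Ec(\pi_j)\to0$.
Let $\Er_j$ denote expectation when $\th\sim\pi_j$ is independent of $(U,\om)$ and $T=\th U$.
For random variables, $o(1)$ means convergence to zero in $L^p$ under $\Er_j$ for every finite $p$.

For a homomorphism $(\beta,\tau)$ onto ${\rm Aff}$, put $\eta=\beta/\tau$ and $d=\log(1+|\eta|)\geq0$.
Then $\eta(\th g)=\{\eta(\th)+\beta(g)\}/\tau(g)$, so that
\begin{equation}\label{eqn:depth}
d(\th g)=d(\th)-\log\tau(g)+\ep(\th,g),\qquad
\ep(\th,g)=\log\frac{\tau(g)+|\eta(\th)+\beta(g)|}{1+|\eta(\th)|}.
\end{equation}
The function $\ep$ is bounded for $|g|\leq1$, and telescoping gives $|\ep(\th,g)|\leq C|g|$.

\begin{lem}\label{lem:flat}
Along a least favorable sequence the following hold.
\begin{enumerate}
\item[{\rm(i)}] $\Vert\pi_j*\kappa\Vert_1\to0$ for every absolutely continuous finite signed measure $\kappa$ with $\kappa(G)=0$.
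\item[{\rm(ii)}] $T$ and $\om$ are asymptotically independent in total variation.
\item[{\rm(iii)}] $\Er_j[a(U)\mid X]-\Er_j[a(U)\mid Z]=\xi+o(1)$ for $a$ and $\xi$ as in {\rm(\ref{eqn:xi})}.
\item[{\rm(iv)}] $\ep(\th,U)\to0$ in probability.
\end{enumerate}
\end{lem}

\pf
By Pinsker's inequality, $\Er\Vert\pi_j*(P_\om-P_{\om_1})\Vert_1\to0$.
Every subsequence has a further subsequence along which this norm tends to zero for almost every $\om$.
Along it, the $\kappa\in L^1(G)$ with $\Vert\pi_j*\kappa\Vert_1\to0$ form a closed subspace that is invariant under right translation.
If a bounded function $b$ annihilates this subspace, then
$$
\Er[b(Ut^{-1})\mid\om]=\Er[b(Ut^{-1})\mid\om_1]
$$
for almost every $\om$ and all $t$.
The two sides are the posterior means of $b(\th^{-1})$ under $\nu$, so $b$ is constant by (A3).
The Hahn-Banach theorem yields (i).

Part (ii) follows by taking $\kappa=P_\om-P$ and integrating over $\om$.
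For (iii), let $\kappa_\om(\dd u)=\{a_i(u)-\Er[a_i(U)\mid\om]\}P_\om(\dd u)$.
By (i) and dominated convergence,
$$
\Er_j\big|\Er_j[a_i(U)\mid Z]-\Er[a_i(U)\mid\om]\big|=\Er\Vert\pi_j*\kappa_\om\Vert_1\to0.
$$
Condition (A2) extends this to every $L^p$.
The same argument applies to $X$ and $\om_1$.

For (iv), let $\lambda_j$ be the distribution of $\eta(T)$.
By (i), the distributions of $T$ and $Tg$ are asymptotically equal for each $g$.
Since $(\beta,\tau)$ is onto, $\lambda_j(A)-\lambda_j(A')\to0$ for any two nonempty bounded intervals of the form $[u,v)$.
Splitting $A$ into halves gives $\lambda_j(A)-2\lambda_j(A)\to0$.
Thus $|\eta(T)|\to\infty$ in probability.
The same is true of $\eta(\th)=\tau(U)\eta(T)-\beta(U)$, and (\ref{eqn:depth}) gives (iv).
\qed

\subsection{A weighted risk inequality}

By Lemma \ref{lem:flat}(iv), the nonnegative function $d$ behaves like the homomorphism $-\log\tau$.
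This lets us work on a cone, where Hardy's inequality is stronger than on the whole space.

\begin{lem}\label{lem:cone}
If $\de(G)\geq5$, the following objects exist.
\begin{enumerate}
\item[{\rm(i)}] A stratified group $L$ and a homomorphism $g\mapsto\bar g$ of $G$ into $L$ such that the first layer of $\log\bar g$ is $\sum_{i=1}^ka_i(g)\nabla_i$, with $a$ normalized.
\item[{\rm(ii)}] A closed dilation-invariant set $\Cc\subset L$ and continuous maps $y_M:G\to\Cc$, $M\geq1$, with $\Vert y_M\Vert\geq cM$ and
$$
y_M(\th g)=e(\th,g)\,y_M(\th)\,\bar g.
$$
Here $e$ is free of $M$, $\Vert e(\th,g)\Vert\leq C|g|$, and $\Vert e(\th,U)\Vert\to0$ in probability along every least favorable sequence.
\item[{\rm(iii)}] A positive function $\psi$ and an $\Re^k$-valued function $\zeta$, smooth near $\Cc\setminus\{0\}$ and homogeneous of degrees $1$ and $-1$, such that
$$
\Hc:=\psi^2\big(-\dv\zeta-\tfrac12|\zeta|^2\big)-2|\nabla\psi|^2>0\qquad\text{on }\Cc\setminus\{0\}.
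$$
\end{enumerate}
\end{lem}

\pf
We go through the cases of Lemma \ref{lem:group}.
In case (a), $e$ is the identity.
In the other cases its properties follow from (\ref{eqn:depth}) and Lemma \ref{lem:flat}(iv).

\medskip
(a) Let $L_0$ be the stratified quotient, with homogeneous dimension $D_0>4$ and normalized first-layer coordinates.
Take $\Cc=L=L_0\times\Re$, let $\bar g\in L_0\times\{0\}$ be the image of $g$, and obtain $y_M(\th)$ from $\bar\th$ by setting the last coordinate equal to $M$.
The heat kernel of $\Delta$ on $L_0$ is $h_s(x)=s^{-D_0/2}h_1(s^{-1/2}\circ x)$, where $h_1$ is a nonnegative Schwartz function that is positive at the origin (Folland and Stein, 1982, Chapter 1).
Hence
$$
u(x,v)=\int_{v^2}^\infty s^{D_0/2-2}h_s(x)\,\dd s
$$
is positive, smooth off the origin and homogeneous of degree $-2$.
Integration by parts in $s$ gives
$$
-\Delta u\geq(D_0/2-2)\int_{v^2}^\infty s^{D_0/2-3}h_s(x)\,\dd s>0.
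$$
With $\psi=u^{-1/2}$ and $\zeta=\nabla\log u$, we get $\Hc=-\Delta u/u^2>0$.

\medskip
(b) Take $L=\Re^2$, $\bar g=-(\log\tau_1(g),\log\tau_2(g))$ and $y_M=(d_1+M,d_2+M)$, and let $\Cc$ be the closed positive quadrant.
Suppose first that the $\log\tau_i$ are linearly independent.
In normalized coordinates $\Cc$ is a sector $|\varphi|\leq\varphi_0<\pi/2$, where $\varphi$ is the angle from its bisector.
Choose $\gamma>1$ with $\gamma\varphi_0<\pi/2$.
Then $\psi=|y|$ and $\zeta=2\nabla\log\cos(\gamma\varphi)$ give $\Hc=2\gamma^2-2$.

Otherwise $\log\tau_2$ is a negative multiple of $\log\tau_1$.
Rescale the two axes by positive factors so that $\bar g=(a(g),-a(g))$ with $a$ normalized.
Then $\nabla=\partial_1-\partial_2$.
The choice $\psi=y_1+y_2$ and $\zeta=-y_1/\psi^2$ gives $\Hc=1-y_1^2/(2\psi^2)\geq1/2$.

\medskip
(c) Let $L$ be $\Re^3$ or $\Hb$, so that $D_0$ is $3$ or $4$.
Choose normalized coordinates with $a_1=-\lambda\log\tau$, $\lambda>0$.
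Put $\Cc=\{x_1\geq0\}$ and
$$
y_M(\th)=\exp[\{\lambda d(\th)+M-a_1(\th)\}\nabla_1]\,\bar\th,
$$
whose first coordinate is $\lambda d(\th)+M$.
Let $h=x_1+N/20$, $\gamma=1/(D_0-2)$, $\psi=N$ and $\zeta=-2\nabla\log N+(\gamma/h)\nabla x_1$.
From (\ref{eqn:N}),
$$
\Hc=2(D_0-4)|\nabla N|^2+\frac{\gamma N^2}{h^2}\Big\{1-\frac\gamma2+\frac3{20}\nabla_1N+\frac{2x_1\nabla_1N}N\Big\}.
$$
On $\Re^3$, with $s=x_1/N\in[0,1]$, this is at least $-2+(1/2+2s^2)/(s+1/20)^2>0$.
On $\Hb$ we have $2x_1\nabla_1N/N\geq-4|x|^2|z|/N^4\geq-1/2$, so the expression in braces is at least $1/10$.
\qed

\begin{prp}\label{prp:weight}
Let $\de(G)\geq5$, let $(\pi_j)$ be least favorable, and let $M_j\to\infty$.
Then $\phi_j(\th)=\psi(y_{M_j}(\th))^2$ satisfies
$$
\liminf_{j\to\infty}\int\phi_j\La_{\pi_j}\,\dd\pi_j>0.
$$
\end{prp}

\pf
For a function $w$ on $\Cc$, write $w_\th=w(y_{M_j}(\th))$ and $w_T=w(y_{M_j}(T))$.
If $w$ is smooth near $\Cc\setminus\{0\}$ and homogeneous of degree $s$, then
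\begin{equation}\label{eqn:taylor}
\psi_\th^{1-s}\{w_T-w_\th-(\nabla w)_\th\cdot a(U)\}=o(1).
\end{equation}
To see this, dilate by $1/\psi_\th$, which sends $y_{M_j}(\th)$ into a fixed compact subset of $\Cc\setminus\{0\}$.
Since $\psi_\th\geq cM_j$, Taylor's formula and Lemma \ref{lem:cone}(ii) give convergence in probability.
They also bound the left side by a polynomial in $|U|$ when $|U|\leq c\psi_\th$.
Otherwise both $\psi_\th$ and $\psi_T$ lie between $c$ and $C|U|$, and such a bound follows from homogeneity.
Thus (A2) proves (\ref{eqn:taylor}).
In particular, $(\psi_T/\psi_\th)^{\pm1}=1+o(1)$, and $w_T=w_\th+o(1)$ if $s=0$.

Write $\phi=\psi_\th^2$.
For any random variable, let the subscripts $X$ and $Z$ denote its conditional means under $\Er_j$.
Since $\ph_{\phi_j\pi_j}=\ph_{\pi_j}\phi_Z/\phi_X$, we have
\begin{equation}\label{eqn:split}
\int\phi_j\La_{\pi_j}\,\dd\pi_j=\Ec(\phi_j\pi_j)-\Er_j[\phi_Z\log(\phi_Z/\phi_X)].
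\end{equation}

We first bound $\Ec(\phi_j\pi_j)$ from below.
Fix $\epsilon\in(0,1)$ and a bounded function $\xi'(\om)$ with $\Er[\xi'\mid\om_1]=0$ and $\Er|\xi'-\xi|^2\leq\epsilon^2$.
For large $j$, $|\zeta_T\cdot\xi'|\leq1/2$, so $1+\zeta_T\cdot\xi'$ is a predictive density.
By (\ref{eqn:E}),
$$
\Ec(\phi_j\pi_j)\geq\Er_j\big[\phi\{\zeta_T\cdot\xi'-\tfrac12(\zeta_T\cdot\xi')^2-|\zeta_T\cdot\xi'|^3\}\big].
$$
The cubic term tends to zero.
Independence of $\th$ and $(U,\om)$ gives $\Er_j[\phi\,\zeta_\th\cdot\xi']=0$.
Also $\Er[a(U)\xi'^\top]=-\Er[\xi\xi'^\top]=-I_k+O(\epsilon)$.
Applying (\ref{eqn:taylor}) to $\zeta$, we obtain
\begin{equation}\label{eqn:lower}
\Ec(\phi_j\pi_j)\geq\Er_j\big[\psi^2(-\dv\zeta-\tfrac12|\zeta|^2)\big]_\th-C\epsilon-o(1),
\end{equation}
where $C$ is free of $\epsilon$.

Next put $J=(\phi-\psi_T^2)/\psi_T$.
By (\ref{eqn:taylor}), $J=-2(\nabla\psi)_T\cdot a(U)+o(1)$.
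Since $T$ is a function of $X$, Lemma \ref{lem:flat}(iii) gives
$$
(\phi_Z-\phi_X)/\psi_T=J_Z-J_X=2(\nabla\psi)_T\cdot\xi+o(1).
$$
Jensen's inequality gives $\psi_T^2/\phi_X\leq\Er_j[\psi_T^2/\psi_\th^2\mid X]=1+o(1)$.
Now use $(1+x)\log(1+x)-x\leq(x^2+|x|^3)/2$, valid for $x>-1$, with $x=\phi_Z/\phi_X-1$.
This yields
\begin{align}
\Er_j[\phi_Z\log(\phi_Z/\phi_X)]
&\leq\frac12\Er_j\Big[\frac{\psi_T^2}{\phi_X}(J_Z-J_X)^2+\frac{\psi_T^4}{\phi_X^2}\frac{|J_Z-J_X|^3}{\psi_T}\Big]\nonumber\\
&\leq2\Er_j\{(\nabla\psi)_T\cdot\xi\}^2+o(1)
=2\Er_j|(\nabla\psi)_\th|^2+o(1),\label{eqn:upper}
\end{align}
where the last step uses Lemma \ref{lem:flat}(ii).

By (\ref{eqn:split})--(\ref{eqn:upper}), the lower limit in question is at least $\inf\Hc-C\epsilon$.
The infimum is positive because $\Hc$ is continuous, positive and homogeneous of degree zero.
Letting $\epsilon\to0$ finishes the proof.
\qed

\subsection{Construction of the prior}

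\noindent{\bf Proof of Theorem \ref{thm:exist}.}\ \
For (i), let $\Mc$ be the set of probability measures on $K$.
For (ii), let $\Mc=\{\mu_0\}$, let $K$ be the support of $\mu_0$, and let $\ph_0$ be any minimax density.
Put $\La_0=\La(\cdot,\ph_0)$, so that $0\leq\La_0\leq R_0$.
Take compact sets $K_j\supset K$ increasing to $G$, and minimize
\begin{equation}\label{eqn:program}
\Ec(\mu+\lambda)-\int\La_0\,\dd\mu
\end{equation}
over $\mu\in\Mc$ and finite measures $\lambda\geq0$ on $K_j$.

The functional is lower semicontinuous by Lemma \ref{lem:risk}.
No least favorable sequence is supported in one compact set.
Indeed, the distributions of $T$ would then be tight and, by Lemma \ref{lem:flat}(i), asymptotically right invariant, which is impossible on a noncompact group.
Hence $\Ec(\pi)\geq c_j\pi(G)$ for measures on $K_j$, with $c_j>0$.
A minimizer $(\mu_j,\lambda_j)$ therefore exists.
Put $\pi_j=\mu_j+\lambda_j$.

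Let $(\mu',\lambda')$ be another feasible pair, let $\pi'=\mu'+\lambda'$, and put $\pi^s=\pi_j+s(\pi'-\pi_j)$ for $0<s<1$.
From (\ref{eqn:E}),
$$
\Ec(\pi^s)\leq\Ec(\pi_j)+s\int\La_{\pi^s}\,\dd(\pi'-\pi_j).
$$
Letting $s\to0$ and using minimality and Lemma \ref{lem:risk}(ii), we get
$$
\int\La_{\pi_j}\,\dd(\pi'-\pi_j)\geq\int\La_0\,\dd(\mu'-\mu_j).
$$
Keep $\mu'=\mu_j$, and either add a point mass to $\lambda_j$ or replace it by zero.
This shows that
\begin{equation}\label{eqn:kkt}
\La_{\pi_j}\geq0\ \text{ on }K_j,\qquad \La_{\pi_j}=0\quad\lambda_j\text{-almost everywhere}.
\end{equation}
Consequently $\int\La_0\,\dd\mu_j\leq\int\La_0\,\dd\pi_j\leq\Ec(\pi_j)=\int\La_{\pi_j}\,\dd\mu_j\leq R_0$.
Taking $\lambda'=\lambda_j$ now gives
\begin{equation}\label{eqn:match}
\int(\La_{\pi_j}-\La_0)\,\dd\mu'\geq\int(\La_{\pi_j}-\La_0)\,\dd\mu_j\geq0\qquad\text{for all }\mu'\in\Mc.
\end{equation}

Suppose that $\pi_j(G)\to\infty$ along a subsequence.
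Then $\pi_j/\pi_j(G)$ is least favorable, since $\Ec(\pi_j)\leq R_0$.
Choose $M_j\to\infty$ so slowly that $\sup_K\phi_j/\pi_j(G)\to0$.
By (\ref{eqn:kkt}),
$$
\frac1{\pi_j(G)}\int\phi_j\La_{\pi_j}\,\dd\pi_j\leq\frac{R_0\sup_K\phi_j}{\pi_j(G)}\to0,
$$
which contradicts Proposition \ref{prp:weight}.

Thus the masses are bounded, and a subsequence converges vaguely to a finite measure $\pi$ with $\pi(K)\geq1$.
The likelihoods vanish at infinity, so $\ph_{\pi_j}\to\ph_\pi$ pointwise.
Lemma \ref{lem:risk} and (\ref{eqn:kkt}) show that $\ph_\pi$ is minimax.
By Fatou's lemma and (\ref{eqn:match}), $\int(\La_\pi-\La_0)\,\dd\mu'\geq0$ for all $\mu'\in\Mc$.
Point masses $\mu'$ give the inequality in (i).
In (ii) the minimizers do not depend on $\ph_0$, so one $\pi$ serves for every $\ph_0$.
Finally, $\ph_\pi$ is the almost everywhere unique Bayes rule for $\pi/\pi(G)$, its Bayes risk is finite, and the sampling distributions are equivalent.
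Hence it is admissible.
\qed

\section{Nonexistence for groups of small index}\label{sec:none}

We now consider models in which $X$ and $Z$ have $G$-valued sufficient statistics $T$ and $T_+=\th U_+$.
The precise conditions are as follows.
\begin{enumerate}
\item[(S1)] $U=U_+V$, where $V$ is a function of $\om$, $U_+$ is independent of $\om$, and $U$ is independent of $\om_1$. For an independent copy $V'$ of $V$, the distribution of $W=VV'^{-1}$ dominates a positive multiple of Haar measure on some nonempty open set.
\item[(S2)] $U_+$ has a positive $\nu$-density $p$. There are a smooth chart $\gamma$ from a ball, centered at the identity, and a bounded continuous function $h$, such that $x\mapsto\log p(u\gamma(x))+h(x)$ is convex for every $u\in G$.
\end{enumerate}
The factorization in (S1) is the one used for normal models by George et al.\ (2006) and for gamma models by Li and Komaki (2026).
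Condition (S2) holds if $T_+$ is diffeomorphic to the canonical statistic of a full exponential family.
It also holds if $\log p$ has bounded left-invariant derivatives of orders one and two.
By independence and (A2), $|U_+|$ and $|V|$ have all moments.

\begin{thm}\label{thm:none}
Assume {\rm(A1), (A2), (S1)} and {\rm(S2)}.
If $\de(G)\leq4$, then no proper Bayes predictive density is minimax.
\end{thm}

\begin{cor}\label{cor:iff}
Under {\rm(A1)--(A3), (S1)} and {\rm(S2)}, a proper Bayes and minimax predictive density exists if and only if $\de(G)\geq5$.
\end{cor}

For the rest of the section, suppose that $\pi$ is a probability measure and $\ph_\pi$ is minimax.
Let $m$ be the marginal $\nu$-density of $T_+$.
That of $T$ is $\bar m(t)=\Er\,m(tV'^{-1})$.
With $\ell=\log m$ and $\bar\ell=\log\bar m$, minimaxity means that
\begin{equation}\label{eqn:gain}
\Er[\ell(\th U_+)-\bar\ell(\th U_+V)]\geq0\qquad\text{for all }\th.
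\end{equation}

\begin{lem}\label{lem:lip}
$|\ell(\th g)-\ell(\th)|\leq C|g|$ for all $\th,g\in G$.
\end{lem}

\pf
Since $\Er_\th\log\ph_\pi\geq0$ and $\Er_\th(\ph_\pi/\ph_\th)=1$,
$$
\Er_\th|\log\ph_\pi|\leq2\Er_\th\log^+\ph_\pi\leq2+2\Er_\th\log^+\ph_\th=C,
$$
where $C$ is free of $\th$.
The left side is $\int\Er[p(tV^{-1})|\ell(\th tV^{-1})-\bar\ell(\th t)|]\,\nu(\dd t)$.
Add the same expression for $V'$, and use the triangle inequality and the right invariance of $\nu$.
This gives
$$
\int\Er\big[\min\{p(t),p(tW)\}\,|\ell(\th t)-\ell(\th tW)|\big]\,\nu(\dd t)\leq2C.
$$
By (S1), there are a neighborhood $O$ of the identity and numbers $c_\th$ with $\int_O|\ell(\th t)-c_\th|\,\nu(\dd t)\leq C$.
Mixtures of log-convex functions are log-convex, so $\ell(\th\gamma(x))+h(x)$ is convex by (S2).
A convex function on a ball is bounded on the concentric half ball by a multiple of its $L^1$ norm.
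Hence $\ell(\th\,\cdot)$ has uniformly bounded oscillation near the identity, and telescoping completes the proof.
\qed

Put $j=0$ in case (d) and $j=1$ in case (e) of Lemma \ref{lem:group}, so that $\de:=\de(G)=D+2j$.
Let $\bar g$ be the image of $g$ in $Q$, with first-layer coordinates $a(g)$.
By (S1), these can be chosen so that ${\rm Cov}\,a(V)=I_k$.
If $j=1$, we also arrange that the roots are negative multiples of the first coordinate $x_1$.
Let $Q_+=Q$ if $j=0$, and $Q_+=\{x_1>0\}$ if $j=1$.
For large $R$ put
$$
A_R=\{y\in Q_+:|\log(N(y)/R)|\leq1\},\qquad s=R^{1/16}.
$$

If $j=0$, let $F=\ell$.
If $j=1$, then $\nu=\dd n\,\dd y$ in the coordinates $\th=ny$, $n\in G_\infty$, $y\in Q$.
In this case let $F(y)=\int_B\ell(ny)\,\dd n$, where $B\subset G_\infty$ is a ball of volume one in exponential coordinates.
Lemma \ref{lem:lip} and Jensen's inequality give
\begin{equation}\label{eqn:F}
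|F(yy')-F(y)|\leq C(1+\Vert y'\Vert),\qquad\int_Qe^F\,\dd y\leq1.
\end{equation}

\begin{lem}\label{lem:quot}
Let $j=1$, and let $g$ be a random element of $G$ such that $|g|$ has all moments.
Then, uniformly over $y\in A_R$ with $x_1\geq s$,
$$
\Er\Big|\int_B\ell(nyg)\,\dd n-F(y\bar g)\Big|=O(R^{-3}).
$$
\end{lem}

\pf
Write $g=n_g\bar g$ and $n'=yn_gy^{-1}$.
The integral equals $\int_{Bn'}\ell(ny\bar g)\,\dd n$.
The element $n_g$ is a product of $|g|$ factors whose logarithms have size at most $Ce^{C|g|}$.
Since $G_\infty$ is nilpotent, $\log n_g$ satisfies a bound of the same form.
The weights on $\gf_\infty$ are negative multiples of $x_1$, so $\log n'$ has size at most $CR^Ce^{-cs+C|g|}$.
If $|g|\leq\sqrt s$, the symmetric difference of $B$ and $Bn'$ therefore has volume $O(e^{-cs/2})$.
The event $|g|>\sqrt s$ has probability smaller than any power of $1/R$.
The assertion follows, because Lemma \ref{lem:lip} bounds the integrands by $C(R+|g|)$.
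\qed

\noindent{\bf Proof of Theorem \ref{thm:none}.}\ \
We compare $e^F$ with a function that just fails to be integrable at infinity.
On $Q_+$ define
$$
\Phi=2j\log x_1-\de\log N,\qquad\zeta=\nabla\Phi,\qquad\Lc=\Delta+\zeta\cdot\nabla,
$$
where the first term of $\Phi$ is absent if $j=0$.
Let $\Lc^*\rho=\Delta\rho-\dv(\rho\zeta)$ be the adjoint of $\Lc$.
From (\ref{eqn:N}) and $\de\leq4$,
\begin{equation}\label{eqn:four}
\Lc\Phi-\tfrac12|\zeta|^2=\tfrac12\de(4-\de)|\nabla N|^2/N^2\geq0.
\end{equation}
Fix a smooth $\chi:\Re\to[0,1]$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$.
Let $\sigma=\log R$ and $\rho_0=e^\Phi N^2\chi(\log N-\sigma)$.
For a function $w(N)$, (\ref{eqn:N}) gives $\Lc^*(e^\Phi w)=e^\Phi|\nabla N|^2(w''-w'/N)$.
Hence
\begin{equation}\label{eqn:ode}
\int_{Q_+}(F-\Phi)\Lc^*\rho_0\,\dd y=H''(\sigma)-2H'(\sigma),
\end{equation}
where
$$
H(\sigma)=\int_{Q_+}(F-\Phi)\chi(\log N-\sigma)\,\dd\kappa,\qquad\dd\kappa=e^\Phi|\nabla N|^2\,\dd y.
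$$
The measure $\kappa$ is dilation invariant.
We claim that, with $S_R=1+\sup_{A_R}|F|$,
\begin{equation}\label{eqn:claim}
H''(\sigma)-2H'(\sigma)\leq CR^{-15/16}S_R.
\end{equation}

If $j=0$, let $\rho=\rho_0$.
If $j=1$, let $\rho=\rho_0\vartheta(x_1/s)$, where $\vartheta$ increases smoothly from $0$ on $(-\infty,1]$ to $1$ on $[2,\infty)$.
Truncate $a(V')-\Er\,a(V')$ at length $\sqrt s$ and center it again, and call the result $b$.
On the support of $\rho$ we have $|\zeta|\leq C/s$.
Thus $w=1-\zeta(y)\cdot b$ has mean one and lies in $[1/2,3/2]$.
Jensen's inequality gives
$$
\bar\ell(t)\geq\Er[w\,\ell(tV'^{-1})]-\Er[w\log w].
$$
Insert this in (\ref{eqn:gain}).
If $j=1$, also average over $\th\in By$ and use Lemma \ref{lem:quot}.
We obtain
\begin{equation}\label{eqn:linear}
\Er[\{1-\zeta(y)\cdot b\}F(y\bar U_+\bar W)-F(y\bar U_+)]\leq\tfrac12|\zeta(y)|^2+C|\zeta(y)|^3+CR^{-3}.
\end{equation}
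Multiply by $\rho(y)$ and integrate over $Q$.
With $v=\bar W^{-1}\bar U_+^{-1}$, the left side becomes
\begin{equation}\label{eqn:adjoint}
\int F(y)\,\Er[\rho(yv)-\rho(y\bar U_+^{-1})-(\rho\zeta)(yv)\cdot b]\,\dd y.
\end{equation}

Expand $\rho$ to second order and $\rho\zeta$ to first order along one-parameter subgroups, counting $\partial_z=[\nabla_1,\nabla_2]$ on $\Hb$ as two derivatives.
The variable $W$ has the same distribution as $W^{-1}$ and is independent of $U_+$.
Since $Q$ has step at most two,
\begin{gather*}
\Er\log v=\Er\log\bar U_+^{-1},\qquad
\Er\,a(v)a(v)^\top=2I_k+\Er\,a(U_+)a(U_+)^\top,\\
\Er\,a(v)b^\top=I_k+O(R^{-3}).
\end{gather*}
The leading terms in (\ref{eqn:adjoint}) thus sum to $\int F\Lc^*\rho\,\dd y$.

The remainders involve finitely many derivatives of $\rho$ of order at least three and of $\rho\zeta$ of order at least two.
Each has $L^1$ norm $O(1/R)$.
Outside the strip $x_1\leq2s$, which is present only if $j=1$, this follows by scaling, because $\rho_0$ and $\rho_0\zeta$ are smooth up to $x_1=0$.
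The part of $A_R$ in the strip has volume $O(R^{D-1}s)$.
There the derivatives of order $i$ of $\rho$ and $\rho\zeta$ are $O(R^{-D}s^{2-i})$ and $O(R^{-D}s^{1-i})$, which gives the same bound.
Right translation preserves $L^1$ norms.
By (\ref{eqn:F}) and the moment conditions, the remainders therefore contribute $O(S_R/R)$ to (\ref{eqn:adjoint}).

The same estimates give
$$
\int\rho\,\dd y\leq CR^2,\qquad\int\rho|\zeta|^3\,\dd y\leq\frac{C\log R}R,\qquad\int_{Q_+}|\Lc^*\rho-\Lc^*\rho_0|\,\dd y\leq\frac{Cs}R.
$$
From (\ref{eqn:linear}) and $\rho\leq\rho_0$, we conclude that
$$
\int_{Q_+}F\Lc^*\rho_0\,\dd y\leq\frac12\int_{Q_+}\rho_0|\zeta|^2\,\dd y+\frac{CsS_R}R.
$$
By (\ref{eqn:four}), the first term on the right is at most $\int\rho_0\Lc\Phi\,\dd y=\int\Phi\Lc^*\rho_0\,\dd y$.
There is no boundary term, because $\rho_0\zeta$ and $\Phi(\nabla\rho_0-\rho_0\zeta)$ vanish at $x_1=0$ when $j=1$.
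Together with (\ref{eqn:ode}), this proves (\ref{eqn:claim}).

\medskip
We use (\ref{eqn:claim}) twice.
By (\ref{eqn:F}), $S_R\leq CR$ and $H'(\sigma)=O(e^\sigma)$.
Multiplying (\ref{eqn:claim}) by $e^{-2\sigma}$ and integrating to infinity gives $H'(\sigma)\geq-Ce^{\sigma/16}$.
Hence $H(\sigma)\geq-CR^{1/16}$.
Now $F^+\leq e^F$ is integrable, and the term $\Phi$ contributes $O(\sigma)$ to $H$.
It follows that
$$
\int_{Q_+}|F|\,\chi(\log N-\sigma)\,\dd\kappa\leq CR^{1/16}.
$$
Let $y\in Q_+$ with $N(y)=R$, and let $\epsilon=R^{-1/8}$.
The density of $\kappa$ is at least $c\epsilon^2R^{-D}$ on a fixed fraction of the ball of radius $\epsilon R$ about $y$.
This ball thus has $\kappa$-measure at least $c\epsilon^{D+2}\geq c\epsilon^6$.
By (\ref{eqn:F}),
$$
|F(y)|\leq C\epsilon R+C\epsilon^{-6}R^{1/16}\leq CR^{7/8}.
$$

Therefore $S_R\leq CR^{7/8}$.
A second use of (\ref{eqn:claim}) gives $H'(\sigma)\geq-Ce^{-\sigma/16}$, so $H$ is bounded below as $\sigma\to\infty$.
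On the other hand, $\kappa_0=\int\chi(\log N-\sigma)\,\dd\kappa>0$ is free of $\sigma$.
Jensen's inequality and (\ref{eqn:F}) give
$$
\kappa_0\exp\{H(\sigma)/\kappa_0\}\leq\int_{A_R}e^F\,\dd y\to0,
$$
which is a contradiction.
\qed

\section{Application to the matrix-variate normal distribution}\label{sec:normal}

Let $X$ consist of $n>rq$ independent matrices from ${\cal N}_{r\times q}(\Theta,\Psi\otimes\Sigma)$, and let $Y$ consist of one or more further independent matrices from the same distribution.
Each of $\Theta$, $\Psi$ and $\Sigma$ is either known or completely unknown, and at least one is unknown.
Put $r_*=r$ if $\Psi$ is unknown and $r_*=0$ otherwise, and define $q_*$ from $\Sigma$ in the same way.
After transposing if necessary, assume $r_*\geq q_*$.

\begin{cor}\label{cor:normal}
In this model a proper Bayes and minimax predictive density exists exactly in the cases shown below.
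Whenever one exists, both conclusions of Theorem \ref{thm:exist} hold.
$$
\begin{array}{llcl}
\hline
\Theta&\text{Covariance}&\de(G)&\text{Existence}\\
\hline
\text{unknown}&r_*=0&rq&\text{if and only if }rq\geq5\\
&r_*=1&3&\text{no}\\
&r_*\geq2&\infty&\text{yes}\\
\text{known}&r_*=1&1&\text{no}\\
&r_*=2,\ q_*\leq1&4&\text{no}\\
&r_*=q_*=2\ \text{ or }\ r_*\geq3&\infty&\text{yes}\\
\hline
\end{array}
$$
\end{cor}

\pf
Take a known mean to be zero and a known factor to be the identity, and vectorize the observations.
Then $G$ consists of the maps $x\mapsto\mu+(A\otimes B)x$, where $A$ and $B$ are the Cholesky factors of $\Psi$ and $\Sigma$.
Its roots are the nonzero forms among $\log(a_{ii}/a_{ll})$ and $\log(b_{ii}/b_{ll})$, $i>l$, together with the nonzero $\log(a_{ii}b_{ll})$ if the mean is unknown.
This gives the values of $\de(G)$.

Let $S$ be the Cholesky factor of the $rq\times rq$ matrix of residual sums of squares, viewed as an $r\times r$ array of $q\times q$ blocks.
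Let $S_1$ be its first block, and let $S^\circ$ collect the first entries of all blocks.
According to which factors are unknown, one of $S^\circ\otimes S_1/s_{11}$, $S^\circ\otimes I_q$ and $I_{rq}$ is an equivariant estimator of $A\otimes B$.
Together with the sample mean, when $\Theta$ is unknown, it defines $T$.

If $r_*=0$, then $U$ is normal and (A2) holds.
Otherwise each elementary unipotent subgroup of $G$ is dilated by a diagonal element.
Hence $|g|\leq C(1+\log\Vert g\Vert+\log\Vert g^{-1}\Vert)$ for the operator norm of the affine matrix, and (A2) follows from the Bartlett decomposition.
The likelihoods are positive and continuous, and they vanish at infinity because $S$ is nonsingular.
An invariant multivariate Cauchy predictive density has finite risk, so $R_0<\infty$.
The log likelihood ratios of $Y$ are quadratic, and (A1) follows.

For (A3), the posterior mean of $b$ given $Z$ is symmetric in all the observations.
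If it does not depend on the last one, it equals a constant $b_0$.
Then $(b-b_0)\nu$ integrates the likelihood to zero for almost every $Z$.
This integral is a Laplace transform in the natural parameter, evaluated at the canonical statistic, which ranges over an open convex set since $n>rq$.
Uniqueness of Laplace transforms gives $b=b_0$ almost everywhere.
Theorem \ref{thm:exist} now yields the affirmative cases.

In the remaining cases the model is a full exponential family.
Redefine $T$, and define $T_+$, by the sample mean and the Cholesky factor of the pooled $r_*\times r_*$ sum of squares, keeping only the unknown components.
Conditions (A1) and (A2) hold as before, (S2) holds, and Basu's theorem gives the independence in (S1).
The variable $V^{-1}=T^{-1}T_+$ is a smooth function of $\om_2$, whose density is locally bounded below.
It remains to find one point at which $(\om_2,\om_2')\mapsto VV'^{-1}$ is a submersion.

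This is immediate when $G$ is abelian.
For unknown mean and $r_*=1$, set all standardized future observations equal to $z$.
Then $V^{-1}=(c_1z,\sqrt{1+c_2|z|^2})$ with $c_1,c_2>0$, and we may take $z=0$ and $z'\ne0$.
For known mean and $r_*=2$, let one standardized future column be $z$ and the others zero.
Then $V^{-1}$ is the Cholesky factor of $I_2+zz^\top$, and we may take $z$ and $z'$ to be small nonzero multiples of the two coordinate vectors.
Theorem \ref{thm:none} completes the proof.
\qed

Finally, consider the model of Tsukuma and Kubokawa (2017).
Here $X$ and $Y$ are independent $r\times q$ normal matrices with common mean $\Theta$ and covariances $v_xI_{rq}$ and $v_yI_{rq}$, for arbitrary known $v_x,v_y>0$.
Take $T=X$ and $T_+=(v_yX+v_xY)/(v_x+v_y)$.
Condition (A3) follows from injectivity of Gaussian convolution, and the other conditions are immediate.

\begin{cor}
In this model, no proper Bayes predictive density is minimax if $rq\leq4$.
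If $rq\geq5$, then for every minimax predictive density and every bounded set of mean matrices, some proper Bayes and minimax predictive density has no larger risk on that set.
\end{cor}

The second assertion applies in particular to the minimax densities obtained from the superharmonic priors of Matsuda and Komaki (2015) and of Tsukuma and Kubokawa (2017).

\begin{remark}
The second line of the table marks a limit to the parallel between prediction and estimation.
With an unknown common variance, proper Bayes minimax estimators of the mean exist in dimension five or more when there are enough degrees of freedom (Strawderman, 1973).
Proper Bayes and minimax predictive densities exist in no dimension.
\end{remark}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Agmon, S. (1982). {\it Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}. Princeton Univ. Press.
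\item Aitchison, J. (1975). Goodness of prediction fit. {\it Biometrika}, {\bf 62}, 547--554.
\item Bhagwat, P., Strawderman, W.E. and George, E.I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.
\item Boisbunon, A. and Maruyama, Y. (2014). Inadmissibility of the best equivariant predictive density in the unknown variance case. {\it Biometrika}, {\bf 101}, 733--740.
\item Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. {\it Ann. Math. Statist.}, {\bf 42}, 855--903.
\item Folland, G.B. and Stein, E.M. (1982). {\it Hardy Spaces on Homogeneous Groups}. Princeton Univ. Press.
\item George, E.I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback-Leibler loss. {\it Ann. Statist.}, {\bf 34}, 78--91.
\item Guivarc'h, Y. (1973). Croissance polynomiale et p\'eriodes des fonctions harmoniques. {\it Bull. Soc. Math. France}, {\bf 101}, 333--379.
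\item Hodges, J.L. and Lehmann, E.L. (1952). The use of previous experience in reaching statistical decisions. {\it Ann. Math. Statist.}, {\bf 23}, 396--407.
\item Kato, K. (2009). Improved prediction for a multivariate normal distribution with unknown mean and variance. {\it Ann. Inst. Statist. Math.}, {\bf 61}, 531--542.
\item Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. {\it Ann. Math. Statist.}, {\bf 28}, 573--601.
\item Komaki, F. (2006). Shrinkage priors for Bayesian prediction. {\it Ann. Statist.}, {\bf 34}, 808--819.
\item Li, X. and Komaki, F. (2026). Markov potential priors and admissibility for prediction in Gamma models. arXiv:2611.19374.
\item Liang, F. (2002). {\it Exact Minimax Procedures for Predictive Density Estimation and Data Compression}. Ph.D. thesis, Yale University.
\item Liang, F. and Barron, A. (2004). Exact minimax strategies for predictive density estimation, data compression, and model selection. {\it IEEE Trans. Inform. Theory}, {\bf 50}, 2708--2726.
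\item Matsuda, T. and Komaki, F. (2015). Singular value shrinkage priors for Bayesian prediction. {\it Biometrika}, {\bf 102}, 843--854.
\item Reiter, H. (1968). {\it Classical Harmonic Analysis and Locally Compact Groups}. Clarendon Press.
\item Strawderman, W.E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. {\it Ann. Math. Statist.}, {\bf 42}, 385--388.
\item Strawderman, W.E. (1972). On the existence of proper Bayes minimax estimators of the mean of a multivariate normal distribution. {\it Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, {\bf 1}, 51--55.
\item Strawderman, W.E. (1973). Proper Bayes minimax estimators of the multivariate normal mean vector for the case of common unknown variances. {\it Ann. Statist.}, {\bf 1}, 1189--1194.
\item Tsukuma, H. and Kubokawa, T. (2017). Proper Bayes and minimax predictive densities for a matrix-variate normal distribution. arXiv:1703.10393.
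\item Varopoulos, N.Th. (1996). Analysis on Lie groups. {\it Rev. Mat. Iberoamericana}, {\bf 12}, 791--917.
\end{list}}

\end{document}
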